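# How Large Must a Learned Delay Compensator Be? Sharp Exponents in the Sampling Gap and a Critical Delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learned predictors can compensate an input delay from sampled measurements, but existing guarantees do not say how large the network must be. We count the bits that any controller must store to practically stabilize a plant from a small $C^s$ ball, with $n$ states, $m$ inputs, and a known linearization of instability rate $\lambda>0$. The nominal plant is forward complete and has a global, locally exponential stabilizer. The delay $D$ is fixed, the sampling gap $h$ tends to infinity, and then the residual tolerance tends to zero. We prove that the number of bits grows in $h$ at exponential rate at most $(n+m)\lambda/s$, semi-globally and under irregular sampling. If $\lambda$ is itself an eigenvalue, or if $\lambda D>\ln 2$, this rate is exact on small initial sets, even under uniform sampling. For every delay and initial radius, the rate is at least $n\lambda/(s+1)$. For linear dynamics with an uncertain actuator characteristic, we find the exact rate at all but finitely many delays. It is a staircase in $D$. For a rapidly oscillating unstable pair, the number of bits jumps from $O(h)$ to exponential in $h$ at a critical delay. Below that delay, replaying past inputs replaces accurate prediction.

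## I. Introduction

A controller with delayed inputs and sampled measurements runs in open loop between samples. During that time it relies on what it has stored about the plant. Bhan, Quawas, Krstic, and Shi [1] store this knowledge in a neural operator. They give one design for uniform sampling and one for gaps bounded by $h$, and their estimates suggest that the second needs an exponentially more accurate network. The size of the network is left open.

In this work, we ask how many bits are needed by *any* controller, whatever its architecture, memory, or online adaptation. Under the assumptions of Section II, we obtain three results on the exponential growth rate of this number in $h$.

1. For $C^s$ uncertainty in $d$ variables, the rate is at most $d\lambda/s$. It equals $d\lambda/s$ on small initial sets if a dominant eigenvalue is real or the delay exceeds the doubling time $\ln 2/\lambda$. Predictor feedback then has the optimal rate, and irregular sampling does not increase it.
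2. For linear dynamics with an uncertain actuator, the rate is $m\lambda(D)/s$ away from finitely many critical delays. The step function $\lambda(D)$ is determined by the linearization. It can vanish for an unstable plant.
3. When the uncertainty involves the whole state, the rate is at least $n\lambda/(s+1)$, with no condition on the delay or the initial radius.

The second result shows why the lower bound in the first does not follow from an error-amplification estimate. A controller may be able to cancel a model error without knowing it.

*a) Predictor feedback designs.* Nonlinear predictor feedback is developed in [2], and its hybrid form for sampled measurements in [3]. Neural operator predictors were introduced in [4] and extended to sampled measurements in [1]. These works give sufficient accuracies. Structural necessity results are also known: stabilizing controllers for linear dead-time systems have an observer-predictor form [5], and certain delayed tasks require a forward model [6]. They do not bound the size of that model.

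*b) Information limits.* Measuring plant uncertainty by metric entropy goes back to Zames [7]; see also [8]. Finite controller coverings of linear plant families are constructed in [9], and limits of feedback under nonparametric uncertainty are surveyed in [10]. Data-rate theorems [11] count bits sent online, whereas we count bits stored offline. Bit lower bounds for operator learning [12] and for approximating dynamical systems [13] prescribe the map to be approximated. Here only the closed-loop outcome is prescribed. We know of no earlier sharp exponent for this problem.

*c) Notation.* We write $|\cdot|$ for Euclidean and induced norms, and $\|g\|_{C^s}$ for the largest supremum norm of the derivatives of $g$ of order at most $s$. The standard basis vectors are $\mathbf e_j$. Positive constants $c,C$ may change from line to line. They never depend on $h$, the schedule, or the controller.

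## II. Problem Formulation and Control Design

Consider
$$\dot X(t)=f(X(t),V(t)),\qquad V(t)=U(t-D),\tag{1}$$
with $X\in\mathbb R^n$, $U\in\mathbb R^m$, and $D>0$. The state is measured exactly at times $0=T_0<T_1<\cdots\to\infty$. The initial input history $U_0$ on $[-D,0)$ is measurable and known to the controller. The plant lies near a nominal plant $f_0$ with linearization $(A,B)$ at the origin.

**Assumption 1.** $f_0\in C^s$ for an integer $s\ge2$, $f_0(0,0)=0$, and $f_0$ is forward complete.

**Assumption 2.** There is $\kappa\in C^1$ with $\kappa(0)=0$ such that the origin of $\dot X=f_0(X,\kappa(X))$ is globally asymptotically stable and $A+B\kappa'(0)$ is Hurwitz.

**Assumption 3.** The largest real part $\lambda$ of an eigenvalue of $A$ is positive.

For $0\le k\le n$, put $d=k+m$ and
$$\mathcal F_k=\{f_0+g:\ g=g(x_1,\dots,x_k,u),\ \|g\|_{C^s}\le r,\ g(0)=0,\ g'(0)=0\}.$$
Thus $\mathcal F_n$ describes general uncertainty and $\mathcal F_0$ an uncertain actuator characteristic. All these plants have the same linearization.

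A *controller* is any deterministic rule that produces a measurable input, with $U(t)$ depending on $U_0$ and on the samples $(T_i,X(T_i))$ with $T_i\le t$. It *serves* $f$ if
$$|X(t)|+|V(t)|\le M\Omega e^{-\mu t}+\rho\quad\text{for all }t\ge0\tag{2}$$
whenever $|X(0)|+\sup|U_0|\le\Omega$. As in [1], there are two sampling regimes.

**Case 1 (Uniform sampling).** Estimate (2) is required for $T_i=ih$.

**Case 2 (Bounded sampling).** Estimate (2) is required for every schedule with $T_{i+1}-T_i\le h$.

**Definition 1** (*Controller size*). For $j=1,2$, let $\mathcal B_j(h,\rho)$ be the least integer $b\ge1$ such that some list of $2^b$ controllers contains, for each $f\in\mathcal F_k$, one that serves $f$ in Case $j$. Set
$$\underline{\mathcal E}=\lim_{\rho\downarrow0}\liminf_{h\to\infty}\frac{\ln\mathcal B_1(h,\rho)}{h},\qquad \overline{\mathcal E}=\lim_{\rho\downarrow0}\limsup_{h\to\infty}\frac{\ln\mathcal B_2(h,\rho)}{h}.$$

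The outer limits exist by monotonicity, and $\underline{\mathcal E}\le\overline{\mathcal E}$. The list may depend on every problem parameter except $g$. An architecture with $W$ weights of $p$ bits each is a list of $2^{Wp}$ controllers, so it needs $Wp\ge\mathcal B_j$. The same bound applies to the number of bits of data from which a deterministic training procedure learns the plant. Any copy of $g$ used online counts toward the size.

For upper bounds we use the hybrid predictor law of [3]. We say that the loop *implements this law with error* $\epsilon$ if there is a signal $Z$, absolutely continuous on each $[T_i,T_{i+1})$, with
$$|Z(T_i)-X(T_i+D)|\le\epsilon,\quad |\dot Z-f(Z,U)|\le\epsilon,\quad |U-\kappa(Z)|\le\epsilon.\tag{3}$$
Up to a constant factor, (3) covers both designs of [1], provided their operator error bounds hold on the histories that occur. For their first design, take $Z$ to be the exact operator output. For their second, take the approximate flow. By Gronwall's inequality, (3) also covers computing the predictor and the flow from a locally Lipschitz model within $O(\epsilon)$ of $f$.

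## III. Error Amplification and Critical Delays

We begin with the accuracy that suffices.

**Lemma 1.** *Let Assumptions 1–3 hold and fix $\Omega_0>0$. There are $r_0,M_0,\mu_0,R>0$ and, for each $\gamma>0$, constants $c_\gamma,\rho_\gamma>0$ with the following property. Let $\Omega\le\Omega_0$, $r\le r_0$, $\rho\le\rho_\gamma$, and $f\in\mathcal F_k$. If (3) holds with*
$$\epsilon\le c_\gamma\,\rho\,e^{-(\lambda+\gamma)h},$$
*then (2) holds with $(M,\mu)=(M_0,\mu_0)$ for every schedule with gaps at most $h$. Condition (3) is needed only while the signals remain in the ball of radius $R$.*

The proof is given in Appendix A. From now on, $\Omega_0$ is arbitrary, and we fix $0<\Omega\le\Omega_0$, $0<r\le r_0$, $M\ge M_0$, and $0<\mu\le\mu_0$.

Whether this accuracy is necessary depends on a competition. The input history excites the model error during $[0,D]$, and the controller may try to cancel the result afterward. Instability discounts the later effort.

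Call $\nu>0$ a *level* if it is the real part of an eigenvalue of $A$. Let $\Pi_\nu$ be the spectral projection for the eigenvalues of real part at least $\nu$. Let $\mathcal W_\nu$ be the real span of the entries of $t\mapsto e^{-At}\Pi_\nu$.

**Definition 2** (*Critical delays*). For a finite family $w_0=0,w_1,\dots,w_J\in\mathcal W_\nu$, put
$$\Gamma(D)=\int_0^D\max_jw_j(t)\,dt+\int_D^\infty\min_jw_j(t)\,dt.\tag{4}$$
Let $D_\nu$ be the infimum of the $D>0$ for which some family has $\Gamma(D)>0$. Let $\lambda(D)$ be the largest level with $D>D_\nu$, or $0$ if there is none.

Since $w_0=0$, the function $\Gamma$ is nondecreasing. Hence some family has $\Gamma(D)>0$ whenever $D>D_\nu$.

**Lemma 2.** *Every $D_\nu$ is at most $\ln2/\lambda$. If $\lambda$ is an eigenvalue of $A$, then $D_\lambda=0$. If the eigenvalues of real part $\lambda$ form one simple pair $\lambda\pm i\omega$ with $\omega>0$, then*
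$$\lambda D_\lambda\ge\ln2-\ln(1+2\pi^2\lambda/\omega).$$

Below a critical delay, every input history has an exact echo.

**Lemma 3** (*Echo*). *If $D<D_\nu$, there is $T>D$ with the following property. For every finite measurable partition $I_1,\dots,I_J$ of $[0,D]$, there are disjoint measurable sets $S_1,\dots,S_J\subset[D,T]$ with*
$$\int_{I_j\cup S_j}e^{-At}\Pi_\nu\,dt=0\qquad(j=1,\dots,J).$$

Both lemmas are proved in Appendix B. If an input value applied on $I_j$ is applied again on $S_j$, its net effect on these modes is zero, whatever the actuator does with that value. Cancellation by timed repetition is familiar from spin echoes and input shaping [14]. Here it must undo an arbitrary history against exponential growth.

For lower bounds, we need a constraint on two trajectories that both remain bounded.

**Lemma 4.** *Fix a level $\nu$ and $\theta,\mu>0$, and write $\Pi=\Pi_\nu$. There is $b_0>0$ such that, for each $\sigma\in(0,\nu)$, there are $b_1,C>0$ with the following property. For any $H>0$, if $\dot e=(A+\Delta(t))e+q(t)$ on $[0,H]$ and $|\Delta(t)|\le b_0e^{-\mu t}+b_1$, then*
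$$\Big|\Pi e(0)+\int_0^He^{-At}\Pi q(t)\,dt\Big|\le\theta\big(|e(0)|+\|q\|_\infty\big)+Ce^{-\sigma H}|e(H)|.$$

The proof, a Lyapunov–Perron estimate, is given in Appendix C. We will use the fact that $b_0$ does not depend on $\sigma$.

## IV. Size Analysis

We now state the main result.

**Theorem 1.** *Let Assumptions 1–3 hold, with the parameters fixed after Lemma 1. For the class $\mathcal F_k$:*

*(a) $\overline{\mathcal E}\le d\lambda/s$.*

*(b) There is $\Omega_1>0$, independent of $r$, such that $\underline{\mathcal E}\ge d\lambda(D)/s$ whenever $\Omega\le\Omega_1$. If $f_0$ is linear, this restriction on $\Omega$ is not needed.*

*Consequently, if $\Omega\le\Omega_1$, and either $\lambda$ is an eigenvalue of $A$ or $\lambda D>\ln2$, then*
$$\underline{\mathcal E}=\overline{\mathcal E}=\frac{d\lambda}{s}.$$

The proof is given in Appendix D. The lower bound holds around every nominal plant that satisfies the assumptions, however small the uncertainty radius. It uses uniform sampling, while the upper bound allows arbitrary schedules. When the two meet, stabilization requires as many bits, to exponential order, as describing the vector field to accuracy $e^{-\lambda h}$.

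The next theorem shows that $\lambda(D)$ cannot in general be replaced by $\lambda$ in part (b).

**Theorem 2.** *Let $f_0(x,u)=Ax+Bu$, with $(A,B)$ stabilizable and $\lambda>0$, and take the class $\mathcal F_0$. Suppose that $D$ is none of the critical delays $D_\nu$. If $r,\mu$ are small enough and $M$ is large enough, then*
$$\underline{\mathcal E}=\overline{\mathcal E}=\frac{m\lambda(D)}{s}.$$
*If also $D<\min_\nu D_\nu$ and $A$ has no eigenvalue on the imaginary axis, then $\mathcal B_2(h,\rho)=O(h)$ for each $\rho>0$.*

The proof is given in Appendix E. The proof of Theorem 1(b) uses a small operating region and rapidly switching initial histories. When the uncertainty involves the whole state, exponential growth needs neither.

**Theorem 3.** *Let Assumptions 1–3 hold and take the class $\mathcal F_n$. For every $D>0$ and all parameters fixed after Lemma 1,*
$$\underline{\mathcal E}\ge\frac{n\lambda}{s+1}.$$
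*This remains true if (2) is required only for $U_0=0$.*

The proof is given in Appendix F.

## V. Examples

*a) Uniform sampling also amplifies errors.* Take $\dot X=X+U(t-D)$ with $\kappa(x)=-2x$ and zero initial data. In the first design of [1], let the network output $\hat Z\equiv\epsilon$ in place of $0$. Then
$$\hat Z(t)-X(t+D)=\epsilon(2e^t-1),\qquad 0\le t<h.$$
The bound $|\hat Z(t)-X(t+D)|\le\epsilon$ used in the proof of [1, Theorem 1] therefore fails. The exact flow equals the future state only when the plant receives the exact input. In the second design, a predictor error $\epsilon$ gives the mismatch $\epsilon e^t$. Both designs amplify errors at the rate $\lambda=1$, in agreement with Lemma 1.

*b) Inverted pendulum.* For $\ddot q=\sin q+u$, the dominant eigenvalue is $1$. On small initial sets, the class $\mathcal F_2$ has exponent exactly $3/s$ for every $D>0$.

*c) Unstable oscillator.* Let $n=2$, let $A$ have eigenvalues $1\pm100i$, let $B\neq0$, and take $\mathcal F_0$. Lemma 2 gives $0.51<D_\lambda<0.70$. With parameters as in Theorem 2, $O(h)$ bits suffice at $D=0.5$, while the exponent is $m/s$ at $D=0.7$.

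## VI. Conclusion

We determined the exponential rate of controller size in the sampling gap in two settings. The first is nonlinear plants on small initial sets, with a real dominant mode or a sufficiently long delay. The second is linear plants with an uncertain actuator at any noncritical delay. In both, uniform and bounded sampling have the same exponent.

These are worst-case storage bounds over a class. They do not constrain a particular plant that has a short formula, and they do not address running time. For $\mathcal F_n$ with $D\le D_\lambda$, or for nonlinear $f_0$ with large initial sets, the exponents lie between $n\lambda/(s+1)$ and $(n+m)\lambda/s$. Their exact values remain open.

## Appendix

### A. Proof of Lemma 1

**(a) The initial segment.** By forward completeness, the set reached by $f_0$ within time $D$ from data of size at most $\Omega_0$ is bounded [15, Prop. 5.1]. For small $r$, Gronwall's inequality keeps the solutions of $f$ within distance $1$ of that set. Since $f(0,0)=0$, a second application gives $|X(t)|\le C_1\Omega$ on $[0,D]$.

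**(b) Robustness of the nominal loop.** Put $Y(t)=X(t+D)$, so that $\dot Y=f(Y,U)$. By Assumption 2, nominal closed-loop solutions with $|z(0)|\le C_1\Omega_0$ satisfy $|z(t)|\le Ce^{-ct}|z(0)|$. Choose $\tau$ with $Ce^{-c\tau}\le1/4$.

Suppose that $|U-\kappa(Y)|\le\eta$. On bounded sets, $Y$ solves the nominal closed loop with forcing at most $C(r|Y|+\eta)$. If $|Y(t_0)|\le C_1\Omega_0$ and $r,\eta$ are small, Gronwall's inequality bounds the deviation from the nominal solution on $[t_0,t_0+\tau]$ by $C(r|Y(t_0)|+\eta)$. Hence
$$|Y(t_0+\tau)|\le\tfrac12|Y(t_0)|+C\eta\le C_1\Omega_0.$$
Iterating, with $\mu_0=\ln2/\tau$, gives
$$|Y(t)|+|U(t)|\le C(\Omega e^{-\mu_0t}+\eta).\tag{5}$$
This fixes $r_0,M_0,\mu_0$ and a sufficiently large $R$, independently of $\gamma$ and $h$.

**(c) The prediction error.** Let $e=Y-Z$, and suppose that $|e|\le\eta$ up to a given time, where $\eta$ is small and $\epsilon\le\eta$. Then $|U-\kappa(Y)|\le C\eta$, so (5) holds with a larger constant. Since $\partial_xf(0,0)=A$ and the second derivatives are uniformly bounded on bounded sets,
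$$\dot e=(A+\Delta)e+O(\epsilon),\qquad|\Delta(t)|\le C(e^{-\mu_0t}+\eta).$$
Use $|e(T_i)|\le\epsilon$ and $|e^{At}|\le C_\gamma e^{(\lambda+\gamma/2)t}$. As $e^{-\mu_0t}$ is integrable, Gronwall's inequality gives
$$|e(t)|\le C_\gamma\epsilon\exp\big((\lambda+\gamma/2+C_\gamma\eta)h\big),\qquad t\in[T_i,T_{i+1}).$$
Take $\eta=c\rho$, with $\rho_\gamma$ so small that $C_\gamma\eta\le\gamma/2$. For small $c_\gamma$, the last bound is at most $\eta/2$. Continuation within each interval and induction over $i$ give $|e|\le\eta$ for all time. Now (a) and (5) yield (2). ∎

### B. Proofs of Lemmas 2 and 3

**(a) Lemma 2.** If $\lambda$ is an eigenvalue, the family $\{0,e^{-\lambda t}\}$ has $\Gamma(D)>0$ for all $D>0$. Otherwise, let $\lambda+i\omega$ be an eigenvalue. Take $w_j=e^{-\lambda t}\operatorname{Re}(z_je^{-i\omega t})$, where the $z_j$ are the $J$th roots of unity. As $J\to\infty$, we have $\Gamma(D)\to(1-2e^{-\lambda D})/\lambda$. Since $\mathcal W_\lambda\subset\mathcal W_\nu$, the first two claims follow.

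For a simple pair, every nonzero family has this form for some complex $z_j$, and we may scale so that $\max|z_j|=1$. Put $p(\vartheta)=\max_j\operatorname{Re}(z_je^{-i\vartheta})$, with $z_0=0$. Then $0\le p\le1$, and its mean satisfies $\bar p\ge1/\pi$. The integrands in (4) are $e^{-\lambda t}p(\omega t)$ and $-e^{-\lambda t}p(\omega t+\pi)$.

The integral of $p(\omega t)-\bar p$ over any interval is at most $\pi/\omega$ in absolute value. Integration by parts gives
$$\Gamma(D)\le\bar p\,(1-2e^{-\lambda D})/\lambda+2\pi/\omega.$$
This is nonpositive when $2e^{-\lambda D}\ge1+2\pi^2\lambda/\omega$. ∎

**(b) Lemma 3.** We use the theorem of Dvoretzky, Wald, and Wolfowitz [16]: for an integrable vector function $F$ on an interval, the tuples $(\int_{S_0}F,\dots,\int_{S_J}F)$, taken over measurable partitions, form a compact convex set.

Fix $D'\in(D,D_\nu)$. The space $\mathcal W_\nu$ is finite dimensional and consists of analytic functions. Thus $\|w\|=\int_D^{D'}|w|$ is a norm on it, and $|w(t)|\le C\|w\|e^{-\nu t/2}$. Every family has $\Gamma(D')\le0$, so
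$$\Gamma(D)=\Gamma(D')-\int_D^{D'}\big(\max_jw_j-\min_jw_j\big)\le-\max_j\|w_j\|.$$
Choose $T>D$, independently of the family, so that $\int_T^\infty\max_j|w_j|\le\max_j\|w_j\|$. Then every family satisfies
$$\int_0^D\max_jw_j+\int_D^T\min_jw_j\le0.\tag{6}$$

As the disjoint sets $S_j$ vary, the tuples $(\int_{I_j\cup S_j}e^{-At}\Pi_\nu\,dt)_{j=1}^J$ form a compact convex set. Suppose that it misses the origin. Strict separation gives $w_1,\dots,w_J\in\mathcal W_\nu$ with $\sum_j\int_{I_j\cup S_j}w_j>0$ for every choice of the $S_j$. Assign each $t\in[D,T]$ to the first index that minimizes $w_j(t)$, including $w_0=0$. The sum is then at most the left side of (6), a contradiction. ∎

### C. Proof of Lemma 4

Choose $0<\nu_1<\sigma_0<\nu$, with $\nu_1$ above the real parts of the eigenvalues outside $\Pi$. It suffices to treat $\sigma\ge\sigma_0$. Let $G(t)=e^{At}(I-\Pi)$ for $t>0$ and $G(t)=-e^{At}\Pi$ for $t\le0$. Variation of constants gives
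$$e(t)=e^{At}(I-\Pi)e(0)+e^{A(t-H)}\Pi e(H)+\int_0^HG(t-\tau)(\Delta e+q)(\tau)\,d\tau.\tag{7}$$

The function $K(t)=e^{-\sigma t}|G(t)|$ is at most $Ce^{-(\sigma_0-\nu_1)t}$ for $t>0$, and at most $C(1+|t|)^ne^{-(\nu-\sigma)|t|}$ for $t\le0$. It is therefore bounded and integrable. Moreover, $K(t-\tau)\le C(1+\tau)^n$ for $t,\tau\ge0$, with $C$ independent of $\sigma$.

Let $\|e\|_\sigma=\max_te^{-\sigma t}|e(t)|$. In this norm, the term of (7) containing $\Delta$ is at most $\beta\|e\|_\sigma$, where $\beta=C_1b_0+C_\sigma b_1$ and $C_1$ is independent of $\sigma$. Bounding the other terms in the same way,
$$\|e\|_\sigma\le C_1(|e(0)|+\|q\|_\infty)+C_\sigma e^{-\sigma H}|e(H)|+\beta\|e\|_\sigma.$$
Choose $b_0$, and then $b_1$, so that $\beta\le\min\{1/2,\theta/(2C_1)\}$. At $t=0$, (7) bounds the left side of the lemma by $C_\sigma e^{-\sigma H}|e(H)|+\beta\|e\|_\sigma$. Substituting the resulting bound on $\|e\|_\sigma$ completes the proof. ∎

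### D. Proof of Theorem 1

A bounded subset of $C^s$ on a cube in $\mathbb R^d$ has a uniform $\epsilon$-net, which may be chosen inside the subset, of log-cardinality at most $C\epsilon^{-d/s}$ [17]. Take $\epsilon=c\rho e^{-(\lambda+\gamma)h}$ on a cube containing the ball of radius $R+1$. Run the hybrid law with each element of the net as its model. Lemma 1 gives $\mathcal B_2\le Ce^{(\lambda+\gamma)hd/s}$. Since $\gamma$ is arbitrary, the upper bound follows.

For the lower bound, we may assume $\nu=\lambda(D)>0$. Write $\Pi=\Pi_\nu$. Fix a family with $\Gamma=\Gamma(D)>0$, scaled so that $\int_0^\infty\max_j|w_j|=1$. In particular, $\Gamma\le1$.

Choose a unit row vector $\ell$ such that the annihilating polynomial of $\ell\Pi$ is the minimal polynomial of $A$ on the range of $\Pi$. Both $\mathcal W_\nu$ and its subspace $\{\ell e^{-At}\Pi v:v\in\mathbb R^n\}$ have dimension equal to the degree of this polynomial. Hence $w_j(t)=\ell e^{-At}\Pi v_j$ for some vectors $v_j$, with $v_0=0$.

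Take $b_0$ from Lemma 4 with $\theta=\Gamma/(20\max_j|v_j|)$. Let $L$ be a Lipschitz constant of $\partial_xf_0$ on the ball of radius $M\Omega_0+2$. We require $LM\Omega\le b_0$, which defines $\Omega_1$. For linear $f_0$ we may take $L=0$. Fix $\sigma\in(0,\nu)$, and take $\rho\le1$ with $L\rho\le b_1/2$.

**(a) A nearby plant that can be held at rest.** Choose distinct nonzero inputs $\bar u_0,\dots,\bar u_n$ of norm less than $\Omega/2$. For $j=1,\dots,n$, take smooth bumps $\chi_j$ with $\chi_j(\bar u_j)=1$, whose compact supports are disjoint and avoid $0$ and $\bar u_0$. Put
$$f_1(x,u)=f_0(x,u)+\tau\sum_{j=1}^n\chi_j(u)\mathbf e_j.$$
The matrix with columns $f_1(0,\bar u_j)-f_1(0,\bar u_0)$ is a fixed matrix plus $\tau I$. Choose $\tau>0$ so that it is invertible and $\|f_1-f_0\|_{C^s}\le r/2$. For $x$ near $0$, the vectors $f_1(x,\bar u_j)$ are then the vertices of a nondegenerate simplex.

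Consider the equation
$$(1-\alpha)f_1(x,u)+\frac{\alpha}{n+1}\sum_{j=0}^nf_1(x,\bar u_j)=0.$$
It holds at $(x,u,\alpha)=0$. Its derivative there in $(x,u)$ is $[A\ B]$, which is onto by Assumption 2. By the implicit function theorem, it has solutions tending to the origin as $\alpha\downarrow0$. Fix a sufficiently small $\alpha\in(0,\Gamma/8)$.

At the corresponding solution, $-(1-\alpha)f_1(x,u)/\alpha$ is the barycenter of the simplex. It stays inside the simplex for nearby $(x,u)$. Thus there is a nonempty open set $O\subset\{|x|<\Omega/2,\ 0<|u|<\Omega/2\}$ on which
$$(1-\alpha)f_1(x,u)+\sum_jp_jf_1(x,\bar u_j)=0\tag{8}$$
for some weights $p_j=p_j(x,u)\ge0$ with sum $\alpha$.

**(b) A family of plants and initial conditions.** Choose $J+1$ distinct points of $(0,1)^d$ whose first $k$ coordinates agree. Take smooth bumps $\zeta_0,\dots,\zeta_J$ with values in $[0,1]$ and disjoint supports in $(0,1)^d$, each equal to $1$ at its point. Let $\psi=\sum_j\zeta_jv_j$.

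Fix the last $n-k$ state coordinates so that the corresponding slice of $O$ contains a closed cube. Place $N\ge c\delta^{-d}$ disjoint cubes of side $\delta$ in it. Let $\psi_i$ be $\psi$ with its argument rescaled to the $i$th cube. We obtain points $(x_i,u_{ij})\in O$ with $\psi_i(x_i,u_{ij})=v_j$. For $\xi\in\{0,1\}^N$, put
$$f_\xi=f_1+\epsilon\sum_i\xi_i\psi_i,\qquad\epsilon=c_0\delta^s.$$
For small $c_0$ and $\delta\le1$, all these plants belong to $\mathcal F_k$.

The $i$th initial state is $x_i$. Let $j(t)$ be the first index that maximizes $w_j(t)$. On $[0,D]$, mix $u_{i,j(t)}$ and the inputs $\bar u_j$ with the weights in (8). This relaxed input holds $f_1$ at $x_i$.

By the chattering lemma [18], a trajectory driven by a mixture of finitely many input values is a uniform limit of trajectories driven by ordinary inputs with those values. Apply it with the integral below as an additional state. We obtain an admissible history for which the $f_1$ trajectory stays within $\epsilon$ of $x_i$ and
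$$\int_0^D\ell e^{-At}\Pi\,\psi_i(x_i,V(t))\,dt\ge\int_0^D\max_jw_j-3\alpha.\tag{9}$$
Under this history, every $f_\xi$ trajectory stays within $C\epsilon$ of $x_i$ on $[0,D]$. Replacing $x_i$ by such a trajectory changes (9) by $O(\epsilon/\delta)$. This tends to zero with $\delta$ because $s\ge2$.

**(c) Constraints imposed by one controller.** Let $\mathcal G$ be the set of $\xi$ for which a given controller serves $f_\xi$ in Case 1. Suppose that $\xi^0\in\mathcal G$, and put $H=D+h$. From the $i$th initial condition, the plant input $V_i$ on $[0,H)$ is the same for all $\xi$, since it depends only on the initial data. Let $X_i$ be the resulting trajectory of $f_{\xi^0}$, and define
$$a_{il}=\int_0^H\ell e^{-At}\Pi\,\psi_l(X_i(t),V_i(t))\,dt.$$
At each time, at most one $\psi_l$ is nonzero, and each integrand lies between $\min_jw_j(t)$ and $\max_jw_j(t)$. Together with (4) and (9), this gives, for small $\delta$,
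$$a_{ii}\ge\Gamma/2,\qquad\sum_l|a_{il}|\le1.\tag{10}$$

For $\xi\in\mathcal G$, let $e$ be the $f_\xi$ trajectory minus $X_i$. Then $e(0)=0$ and $\dot e=(A+\Delta)e+q$, where
$$q=\epsilon\sum_l(\xi_l-\xi^0_l)\psi_l(X_i,V_i).$$
Both trajectories satisfy (2), so $|e(H)|\le C$ and
$$|\Delta(t)|\le L(M\Omega e^{-\mu t}+\rho)+C\epsilon/\delta.$$
For small $\delta$, Lemma 4 applies and gives
$$\epsilon\Big|\sum_la_{il}(\xi_l-\xi_l^0)\Big|\le\frac{\epsilon\Gamma}{20}+C_2e^{-\sigma h}.$$
Choose $\delta$ so that $\epsilon=20C_2e^{-\sigma h}/\Gamma$. This $\delta$ is small when $h$ is large. For all $\xi,\xi'\in\mathcal G$ and all $i$, we obtain
$$\Big|\sum_la_{il}(\xi_l-\xi'_l)\Big|\le\Gamma/5.\tag{11}$$

**(d) Counting.** We use a random selection in the spirit of Rosenthal's disjointification lemma. Select each index independently with probability $\Gamma/8$. Keep a selected index $i$ if the sum of $|a_{il}|$ over the other selected indices is at most $\Gamma/4$. By (10) and Markov's inequality, each index is kept with probability at least $\Gamma/16$. Hence there is a set $\mathcal S$ with
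$$|\mathcal S|\ge\Gamma N/16,\qquad\sum_{l\in\mathcal S\setminus\{i\}}|a_{il}|\le\Gamma/4\quad(i\in\mathcal S).$$

Suppose that two elements of $\mathcal G$ agree outside $\mathcal S$ and differ at $i\in\mathcal S$. The left side of (11) is then at least $\Gamma/4$, which is impossible. Therefore $|\mathcal G|\le2^{N-|\mathcal S|}$. Serving all $2^N$ plants requires
$$\mathcal B_1\ge\Gamma N/16\ge ce^{\sigma hd/s}.$$
For each $\sigma<\nu$, this holds for all small $\rho$ and large $h$. The lower bound follows, and Lemma 2 gives the final assertion. ∎

### E. Proof of Theorem 2

Theorem 1 gives the lower bound, and also the upper bound when $\lambda(D)=\lambda$. Otherwise, let $\nu$ be the least level above $\lambda(D)$. Then $D<D_\nu$. Write $\Pi=\Pi_\nu$ and take $T$ from Lemma 3.

Let $P$ be the spectral projection for the eigenvalues with nonnegative real part. Those belonging to $P-\Pi$ have real part at most $\lambda(D)$. Write the plant as $\dot X=AX+\phi(V)$, where $\phi(u)=Bu+g(u)$ and $|g(u)|\le r|u|$.

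**(a) Steering with finitely many input values.** Let $\mathcal U_a=\{0,\pm a\mathbf e_1,\dots,\pm a\mathbf e_m\}$. By [16], the integrals $\int_0^1e^{-At}P\phi(V)\,dt$, with $V(t)\in\mathcal U_a$, form a compact convex set. For a unit vector $y$ in the range of $P$, its support function is at least
$$a\int_0^1\max_i|y^\top e^{-At}PB\mathbf e_i|\,dt-Cra.$$
Stabilizability makes these modes controllable, so this is at least $c_0a$ when $r$ is small. The set therefore contains the ball of radius $c_0a$ in the range of $P$, for every plant in the class.

**(b) The stored data.** Take $a=C\Omega$ with $C$ large, and $a'=c\rho$ with $c$ small. Partition the class into cells whose members differ by at most $\epsilon_1$ on $\{|u|\le\Omega\}$ and by at most $\epsilon_2$ on $\mathcal U_a\cup\mathcal U_{a'}$. By [17], a cell can be specified with
$$C\epsilon_1^{-m/s}+C\ln(1/\epsilon_2)\tag{12}$$
bits. Its controller uses one member $\hat\phi$ as a model.

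**(c) Replaying the history.** Partition $[0,D]$ into finitely many sets $I_j$ on which $V$ is within $\epsilon_2$ of a value $u_j$ with $|u_j|\le\Omega$. Take the sets $S_j$ of Lemma 3. Set $V=u_j$ on $S_j$ and $V=0$ elsewhere on $[D,T]$.

Let $\hat X$ be the model trajectory from $X(0)$, so that $|\hat X(T)|\le C\Omega$. By (a), choose $V\in\mathcal U_a$ on $[T,T+1]$ with $P\hat X(T+1)=0$. All these commands depend only on the initial data, and $|X|+|V|\le C\Omega$ on $[0,T+1]$.

The difference $\phi-\hat\phi$ is $2r$-Lipschitz and vanishes at $0$. Lemma 3 therefore gives
$$\int_0^Te^{-At}\Pi(\phi-\hat\phi)(V)\,dt=\sum_j\Big(\int_{I_j\cup S_j}e^{-At}\Pi\,dt\Big)(\phi-\hat\phi)(u_j)+O(\epsilon_2)=O(\epsilon_2).$$
Thus $\Pi X(T+1)=O(\epsilon_2)$ and $(P-\Pi)X(T+1)=O(\epsilon_1+\epsilon_2)$. With zero input for a further time at most $h$, we have, for any $\gamma>0$,
$$|PX|\le\eta:=C_\gamma\big(\epsilon_2e^{(\lambda+\gamma)h}+\epsilon_1e^{(\lambda(D)+\gamma)h}\big).$$
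Choose $\epsilon_1=c\rho e^{-(\lambda(D)+\gamma)h}$ and $\epsilon_2=c\rho e^{-(\lambda+\gamma)h}$, with $c$ so small that $|e^{AD}|\eta\le c_0a'$.

**(d) Later samples.** The controller now alternates waiting and acting. Let $t_1\le T+1+h$ be the first sample at or after $T+1$, and keep $V=0$ until $t_1+D$. The controller knows $PX(t_1+D)=e^{AD}PX(t_1)$. By (a), it can steer this vector to zero in the model during $[t_1+D,t_1+D+1]$, using $\mathcal U_{a'}$. The true $PX$ ends at size $O(\epsilon_2)$. Wait for the first sample at or after the end of this interval, and repeat.

This gives $|PX|+|V|\le Ca'$ for all $t\ge T+1$. The component $(I-P)X$ solves an exponentially stable linear equation. Its forcing is $O(\Omega)$ before $T+1$ and $O(a')$ afterward. Hence (2) holds for small $\mu$ and large $M$, chosen independently of $\gamma$, $\rho$, and $h$.

Now (12) gives $\overline{\mathcal E}\le m(\lambda(D)+\gamma)/s$ for every $\gamma>0$. Under the additional hypotheses of the theorem, $P=\Pi$. The requirement involving $\epsilon_1$ can then be dropped, leaving $C\ln(1/\epsilon_2)=O(h)$ bits. ∎

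### F. Proof of Theorem 3

We use plants that differ by a change of state coordinates. Let $\Pi=\Pi_\lambda$, take $b_0$ from Lemma 4 with $\theta=1/4$, and let $L$ be as in Appendix D. Choose $t_0\ge0$ with $LM\Omega e^{-\mu t_0}\le b_0$. Fix $\sigma\in(0,\lambda)$, and take $\rho\le1$ with $L\rho\le b_1/2$.

**(a) Test directions.** Consider any $f_0$ trajectory whose state and input stay in the ball of radius $M\Omega+2$. The transition matrix $\Psi$ of its linearization over $[0,t_0]$ satisfies $|\Psi|,|\Psi^{-1}|\le C_3$. Some unit vector is mapped by $\Psi$ into the range of $\Pi$. A sufficiently fine fixed net $v_1,\dots,v_J$ of the unit sphere therefore contains, for every such $\Psi$, a vector with
$$|\Pi\Psi v_j|\ge\tfrac12|\Psi v_j|.\tag{13}$$
Put $v_0=0$.

**(b) The plants.** Choose $N\ge c\delta^{-n}$ disjoint balls of radius $\delta$ in $\{\Omega/2<|x|<\Omega\}$, with centers $x_i$. Let $\chi$ be a smooth bump supported in the unit ball, with $0\le\chi\le\chi(0)=1$. For $\xi\in\{0,\dots,J\}^N$ and $\epsilon=c_0\delta^{s+1}$, put
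$$\Phi_\xi(x)=x+\epsilon\sum_i\chi\Big(\frac{x-x_i}{\delta}\Big)v_{\xi_i},\qquad f_\xi(x,u)=\Phi_\xi'(x)^{-1}f_0(\Phi_\xi(x),u).$$
Multiply $f_\xi-f_0$ by a fixed smooth, compactly supported cutoff in $u$ that equals $1$ for $|u|\le M\Omega+1$. This does not affect trajectories that satisfy (2).

We have $\|\Phi_\xi'-I\|_{C^s}=O(c_0)$ and $\|\Phi_\xi-\mathrm{id}\|_{C^s}=O(\delta)$. The derivatives of $f_0$ up to order $s$ are uniformly continuous on compact sets. Hence $\|f_\xi-f_0\|_{C^s}\le Cc_0+o(1)$ as $\delta\to0$, uniformly in $\xi$. The difference vanishes near $x=0$, so $f_\xi\in\mathcal F_n$ for small $c_0$ and $\delta$.

**(c) Counting.** Fix a controller and an index $i$, and start from $X(0)=x_i$ with $U_0=0$. The plant input on $[0,H)$, where $H=D+h$, does not depend on $\xi$. If $f_\xi$ is served, then $\Phi_\xi(X)$ is the $f_0$ trajectory from $x_i+\epsilon v_{\xi_i}$ under this input. It satisfies (2) with $\rho+\epsilon$ in place of $\rho$.

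Suppose that all $J+1$ values of $\xi_i$ occur among the served plants. Let $\Psi$ belong to the $f_0$ trajectory from $x_i$, and choose $j$ as in (13). The difference $e$ between the $f_0$ trajectories from $x_i+\epsilon v_j$ and from $x_i$ satisfies $e(t_0)=\epsilon\Psi v_j+O(\epsilon^2)$. For small $\epsilon$, Lemma 4 applies on $[t_0,H]$ with $q=0$ and gives
$$\frac{\epsilon}{4C_3}-O(\epsilon^2)\le|\Pi e(t_0)|-\tfrac14|e(t_0)|\le C_4e^{-\sigma h}.$$
This is impossible for large $h$ if we choose $\delta$ so that $\epsilon=8C_3C_4e^{-\sigma h}$.

Each controller therefore serves at most $J^N$ of the $(J+1)^N$ plants. Consequently,
$$\mathcal B_1\ge N\log_2(1+1/J)\ge ce^{\sigma hn/(s+1)}.$$
Since $\sigma<\lambda$ was arbitrary, the theorem follows. ∎
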